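# A Short Proof of the General-Purpose High-Probability Bound for Stochastic Approximation with Polyak Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the iterates of a stochastic approximation (SA) algorithm brings their error down to the scale of the central limit theorem. Khodadadian and Zubeldia quantified this with a general theorem that turns a high-probability bound on the raw iterates into one on their average. We give a short, self-contained proof of that theorem. The recursion is estimated path by path with the triangle inequality, and what remains is a single martingale, controlled by one Gaussian average. The proof works for every norm, recovers all the numerical constants of the theorem, and yields a sharper inequality with optimal leading constants. The printed statement requires three corrections to its higher-order terms, and we show by example that none of them can be omitted.

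## 1 Introduction

Stochastic approximation (SA) algorithms search for a fixed point of an operator that can only be evaluated with noise. Stochastic gradient descent, TD-learning and $Q$-learning are all of this type. The iterates obey

$$x_{i+1}=(1-\alpha_i)x_i+\alpha_iF(x_i,w_{i+1}),\qquad \alpha_i=\frac{\alpha}{(i+h)^\xi},\tag{1}$$

where $w_{i+1}$ is the noise, $\alpha>0$, $h>1$ and $\xi\in[0,1)$. Following Ruppert [2] and Polyak and Juditsky [3], one often reports the average

$$y_k=\frac1{k+1}\sum_{i=0}^k x_i .$$

Khodadadian and Zubeldia [1] showed that concentration passes from the iterates to their average under weak local assumptions. Suppose that $\|x_i-x^*\|_c^2\le\alpha_if$ for all $i\le k$ with high probability, where $x^*\in\mathbb R^d$ is the fixed point. Their main theorem states that, with probability at least $1-\delta$, the squared error of $y_k$ is at most a constant times $(\log(1/\delta)+d)/k$, plus explicit higher-order terms involving $f$.

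### 1.1 Our Contributions

We give a simpler proof of this theorem, which appears below as Theorem 2.

The proof in [1] squares the error at the outset and uses smoothness of the squared norm to separate four terms. It then splits the moment generating function of the squared error into four factors and estimates each at a common, tuned exponent. Two of the factors involve vector martingales, one of which has to be truncated, and these are handled through two auxiliary lemmas.

Two observations remove most of this work. First, the error need not be squared. The triangle inequality disposes of everything except the noise, path by path, so the norm need not be smooth and no exponential moment of the error is required. Second, the additive and multiplicative noise can be treated as one martingale. If its random variance proxy is kept inside the exponential, the hypothesis on the iterates is used only after all conditioning is finished, so nothing has to be truncated.

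This gives an inequality for the unsquared error (Theorem 1) whose leading constants are optimal. Squaring it gives the theorem of [1], with no added hypothesis and no loss in the numerical constants. The statement printed in [1] is false as it stands, and Section 4.1 lists the three corrections that we make. All comparisons refer to the arXiv version of May 2025.

## 2 Related Work

**Polyak-Ruppert averaging.** The closest work is [1], and we know of no other proof of its main theorem. We retain its linearization and its splitting of the average at a deterministic time $k_0$. Linearizing at $x^*$ goes back to [3]. Bach and Moulines [4] combine it with summation by parts and the triangle inequality in $L^2$, and our first step is a pathwise version of their argument. High-probability bounds for averaged linear SA appear in [5, 6]. Under different assumptions, Kong and Srikant [7] use Wasserstein approximation to obtain bounds for nonlinear SA whose leading term involves the limiting covariance.

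**Concentration of the raw iterates.** Bounds of the type that the theorem takes as input are proved in [8] and [9], and the latter combines them with [1]. For step sizes of order $1/k$, Chandak [10] gives an elementary analysis of the unaveraged iterates that also avoids smoothing the norm.

**Subgaussian vectors and martingales.** Averaging an exponential supermartingale over a Gaussian parameter is the classical method of mixtures [11, 12]. The form that we use follows Hsu, Kakade and Zhang [13], and a version of the same Gaussian integral appears as a lemma in [1]. We claim no novelty for these tools. The computations we need are carried out in full.

## 3 Stochastic Approximation and Polyak-Ruppert Averaging

**The model.** The initial point $x_0\in\mathbb R^d$ is deterministic, and $\mathcal F_i=\sigma(w_1,\dots,w_i)$. The mean operator $\bar F(\cdot)=\mathbb E[F(\cdot,w_{i+1})\mid\mathcal F_i]$ is deterministic and does not depend on $i$. We write $J_{\bar F}(x)$ and $J_{F_w}(x,w)$ for the Jacobians of $\bar F$ and $F$ with respect to $x$. Errors are measured in an arbitrary norm $\|\cdot\|_c$, and $u_{c2}$ is a constant with $\|\cdot\|_c\le u_{c2}\|\cdot\|_2$.

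**The effect of averaging.** In the linear case $F(x,w)=x-A(x-x^*)+w$, Equation (1) reads

$$A(x_i-x^*)=w_{i+1}+\frac{x_i-x_{i+1}}{\alpha_i}.$$

The last term nearly telescopes when summed over $i$. Hence $A(y_k-x^*)$ is close to the empirical mean of the noise. The general case adds a multiplicative noise term and a quadratic remainder to this identity.

## 4 Main Result

The following three assumptions are taken from [1]. The first concerns the operator near its fixed point.

**Assumption 1.**

(i) There is a point $x^*$ with $\bar F(x^*)=x^*$.

(ii) The operator $\bar F$ is differentiable and $A:=I-J_{\bar F}(x^*)$ is invertible. We set $\nu:=\min_{z\ne0}\|Az\|_c/\|z\|_c>0$.

(iii) There are $N\ge0$ and $R\in(0,\infty]$ such that, whenever $\|x-x^*\|_c\le R$,
$$\|F(x,w)-F(x^*,w)-J_{F_w}(x^*,w)(x-x^*)\|_c\le N\|x-x^*\|_c^2 .$$

The second says that the operator and its Jacobian have subgaussian noise at $x^*$.

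**Assumption 2.** There are $\bar\sigma>0$ and $\hat\sigma\ge0$ such that, for all $i\geq 0$ and all $\mathcal F_i$-measurable vectors $z,v$,

$$\mathbb E\big[\exp\langle F(x^*,w_{i+1})-x^*,v\rangle\,\big|\,\mathcal F_i\big]\le\exp\big(\bar\sigma^2\|v\|_c^2/2\big),$$

$$\mathbb E\big[\exp\langle (J_{F_w}(x^*,w_{i+1})-J_{\bar F}(x^*))z,v\rangle\,\big|\,\mathcal F_i\big]\le\exp\big(\hat\sigma^2\|z\|_c^2\|v\|_c^2/2\big).$$

The third is the input bound, at a fixed horizon $k\ge1$.

**Assumption 3.** There is a function $f_\xi$ such that, for each $\delta'\in(0,1)$,

$$\mathbb P\big(\|x_i-x^*\|_c^2\le\alpha_if_\xi(\delta',k)\ \text{ for all }0\le i\le k\big)\ge1-\delta'.$$

Given $\delta\in(0,1)$, we abbreviate

$$f:=f_\xi(\delta/2,k),\qquad Q:=\frac{\alpha h^{1-\xi}f}{(1-\xi)(k+1)^\xi},\qquad \rho:=\max\Big\{\frac1\nu,\sqrt{\alpha_0\alpha_k}\Big\}.$$

If the event in Assumption 3 also covers $i=k+1$, both theorems below hold with $\rho:=1/\nu$ instead.

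Let $k_0$ be the first index $i\le k$ with $\alpha_if\le R^2$, and let $k_0=k+1$ if there is none. For $\xi>0$, this means $k_0=\min\{\lceil(\alpha f/R^2)^{1/\xi}-h\rceil^+,\,k+1\}$.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\delta,t\in(0,1)$. With probability at least $1-\delta$,*

$$
\begin{aligned}
\|y_k-x^*\|_c\le{}&\frac1{k+1}\sum_{i=0}^{k_0-1}\sqrt{\alpha_if}
+\frac{u_{c2}^2(\bar\sigma+\hat\sigma\sqrt Q)}{\nu}\sqrt{\frac{2\log(2/\delta)-d\log(1-t)}{t\,(k+1)}}\\
&+\frac{3\rho}{k+1}\sqrt{\frac f{\alpha_k}}+\frac{NQ}{\nu}.
\end{aligned}\tag{2}
$$

Appendix A.1 contains the proof.

The four terms account for the iterates before time $k_0$, the noise, the nearly telescoping sum, and the nonlinearity. Choosing $t$ and squaring gives the result of Khodadadian and Zubeldia.

**Theorem 2** (main theorem of [1], corrected)**.** *Let Assumptions 1–3 hold, and fix $\delta\in(0,1)$ and $M\ge2$. With probability at least $1-\delta$,*

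$$\|y_k-x^*\|_c^2\le\big(\sqrt{\tilde\epsilon}+\sqrt{\bar\epsilon}\big)^2,$$

*where, with $g:=24u_{c2}^4\max\{\bar\sigma^2,(1+M)\hat\sigma^2Q\}$,*

$$
\begin{aligned}
\tilde\epsilon={}&\frac{g\log(2/\delta)}{\nu^2(k+1)}+\frac{3u_{c2}^4d\bar\sigma^2}{\nu^2(k+1)}
+\rho^2\,\frac{9h^\xi(1+M)f}{2\alpha(k+1)^{2-\xi}}\Big(3+\frac{\xi^2}{(1-\xi/2)^2}\Big)\\
&+\frac{3(1+M)N^2Q^2}{2\nu^2}+\frac{3u_{c2}^4d(1+M)\hat\sigma^2Q}{\nu^2(k+1)},\\[4pt]
\bar\epsilon={}&\frac{\alpha f\big[(k_0-1+h)^{1-\xi/2}-(h-1)^{1-\xi/2}\big]^2}{(1-\xi/2)^2(k+1)^2}.
\end{aligned}
$$

Appendix A.2 derives this from Theorem 1.

**Remark.** In [1], the norm is also assumed to satisfy $\|a+b\|_c^2\le\|a\|_c^2+\langle\nabla\|a\|_c^2,b\rangle+\frac M2\|b\|_c^2$ for all $a,b$. Setting $a=0$ forces $M\ge2$, so Theorem 2 covers every such norm. It also allows $M=2$ for any norm, including $\|\cdot\|_\infty$.

### 4.1 Comparison with the Printed Statement

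Once $Q$ is written out, the bound in Theorem 2 agrees with the one printed in [1] except in three places.

1. The third term of $\tilde\epsilon$ carries the factor $\rho^2$. This equals $\nu^{-2}$ if $\nu^2\alpha_0\alpha_k\le1$, or if the input bound covers $x_{k+1}$.
2. The fifth term of $\tilde\epsilon$ carries the factor $\nu^{-2}$.
3. The term $\bar\epsilon$ contains $f_\xi(\delta/2,k)$ in place of $f_\xi(\delta,k_0-1)$.

Appendix B shows that the statement becomes false if any one of these changes is omitted. They also reflect the argument in [1]. That argument bounds $\nu^2$ times the squared error, uses the input bound at time $k+1$, and controls the early and late iterates on the same event.

### 4.2 Tightness of the Leading Term

Put $L=\log(2/\delta)$ and $t=\sqrt{2L}/(\sqrt d+\sqrt{2L})$. Since $-\log(1-t)\le t/(1-t)$, we have $(2L-d\log(1-t))/t\le(\sqrt d+\sqrt{2L})^2$. If $\xi>1/2$ and $f$ is polylogarithmic in $k$, then (2) gives

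$$\|y_k-x^*\|_c\le\frac{u_{c2}^2\bar\sigma}{\nu}\cdot\frac{\sqrt d+\sqrt{2\log(2/\delta)}}{\sqrt{k+1}}+o(k^{-1/2}).$$

The same expansion follows from (2) for $F(x,w)=w$ with i.i.d. $\mathcal N(0,\bar\sigma^2I)$ noise, $\alpha_i=1$, $x_0=0$ and the Euclidean norm. There $u_{c2}=\nu=1$, and $\|y_k\|_2$ has the law of $\bar\sigma\sqrt k\,\|Z\|_2/(k+1)$ for a standard Gaussian vector $Z$. The $(1-\delta)$-quantile of $\|Z\|_2$ is asymptotic to $\sqrt{2\log(1/\delta)}$ as $\delta\to0$, and to $\sqrt d$ as $d\to\infty$. Thus neither leading coefficient given by Theorem 1 can be reduced.

## 5 Conclusion

Transferring a high-probability bound from SA iterates to their average takes one pathwise estimate and one martingale inequality. Arranged in this way, the proof of the theorem of Khodadadian and Zubeldia needs neither a smooth norm nor truncation, and it gives the optimal leading constants.

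# Appendices

## A Proofs of main results

We write $n=k+1$, $u=u_{c2}$, $L=\log(2/\delta)$, $\sigma=\bar\sigma+\hat\sigma\sqrt Q$ and $e_i=x_i-x^*$.

### A.1 Proof of Theorem 1

The case $f=0$ is trivial, and the case $\hat\sigma=0$ follows by letting $\hat\sigma\downarrow0$. We therefore assume that both are positive. Let $\ell\in\{k,k+1\}$ be the last index covered by the input bound. The event

$$E=\{\|e_i\|_c^2\le\alpha_if\ \text{ for all }0\le i\le\ell\}$$

has probability at least $1-\delta/2$. Sums without limits run over the possibly empty range $k_0\le i<\ell$. On $E$, since $h>1$,

$$\sum\|e_i\|_c^2\le\alpha f\int_0^{n}x^{-\xi}\,dx\le nQ.\tag{3}$$

**The pathwise estimate.** Define the noise and the remainder by

$$
\begin{aligned}
\zeta_i&=F(x^*,w_{i+1})-x^*+\big(J_{F_w}(x^*,w_{i+1})-J_{\bar F}(x^*)\big)e_i,\\
r_i&=F(x_i,w_{i+1})-F(x^*,w_{i+1})-J_{F_w}(x^*,w_{i+1})e_i .
\end{aligned}
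$$

Then $\zeta_i+r_i=F(x_i,w_{i+1})-x_i+Ae_i$. With $S=\sum\zeta_i$ and $s_i=\alpha_i^{-1/2}$, Equation (1) gives

$$A\sum e_i=S+\sum r_i+\sum s_i^2(e_i-e_{i+1}).\tag{4}$$

Suppose that $E$ occurs. For $k_0\le i<\ell$ we have $\|e_i\|_c\le R$, so Assumption 1(iii) and (3) give $\sum\|r_i\|_c\le nNQ$. If the last sum in (4) is nonempty, it equals

$$s_{k_0}^2e_{k_0}+\sum_{i=k_0+1}^{\ell-1}(s_i^2-s_{i-1}^2)e_i-s_{\ell-1}^2e_\ell .$$

The sequence $s_i$ is nondecreasing, so $s_i^2-s_{i-1}^2\le2s_i(s_i-s_{i-1})$. As $\|e_i\|_c\le\sqrt f/s_i$, this sum has norm at most

$$\sqrt f\,\big[s_{k_0}+2(s_{\ell-1}-s_{k_0})+s_{\ell-1}\big]\le\sqrt f\,(3s_k-s_0).$$

The final bound also holds for an empty sum. By (4), the definition of $\nu$, and $1/\nu\le\rho$,

$$\Big\|\sum e_i\Big\|_c\le\frac{\|S\|_c+nNQ}{\nu}+\rho\sqrt f\,(3s_k-s_0).$$

To recover $\sum_{i=0}^ke_i$, we add the terms with $i<k_0$ and, if $k_0\le k=\ell$, the term $e_k$. In that case $\|e_k\|_c\le\sqrt{\alpha_kf}\le\rho\sqrt f\,s_0$ by the definition of $\rho$. Hence, on $E$,

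$$n\|y_k-x^*\|_c\le\sum_{i=0}^{k_0-1}\sqrt{\alpha_if}+\frac{\|S\|_c}{\nu}+3\rho\sqrt{\frac f{\alpha_k}}+\frac{nNQ}{\nu}.\tag{5}$$

**The martingale.** Fix $v\in\mathbb R^d$. The exponents $p=\sigma/\bar\sigma$ and $q=\sigma/(\hat\sigma\sqrt Q)$ are conjugate. Applying Hölder's inequality to the two parts of $\zeta_i$, and then Assumption 2, gives

$$\mathbb E\big[\exp\langle v,\zeta_i\rangle\mid\mathcal F_i\big]\le\exp\big(\|v\|_c^2V_i/2\big),\qquad V_i:=p\bar\sigma^2+q\hat\sigma^2\|e_i\|_c^2 .$$

Since $V_i$ is $\mathcal F_i$-measurable, successive conditioning yields

$$\mathbb E\exp\Big(\langle v,S\rangle-\tfrac12\|v\|_c^2\sum V_i\Big)\le1 .$$

On $E$, inequality (3) gives $\sum V_i\le n(p\bar\sigma^2+q\hat\sigma^2Q)=n\sigma^2$. Restricting the expectation to $E$, we obtain

$$\mathbb E\big[\mathbf 1_E\exp\langle v,S\rangle\big]\le\exp\big(V\|v\|_2^2/2\big),\qquad V:=nu^2\sigma^2 .$$

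Now substitute $v=\sqrt{t/V}\,Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of everything else, and average over $Z$. By Tonelli's theorem and the Gaussian moment generating function,

$$\mathbb E\Big[\mathbf 1_E\exp\Big(\frac{t\|S\|_2^2}{2V}\Big)\Big]\le\mathbb E\exp\Big(\frac{t\|Z\|_2^2}2\Big)=(1-t)^{-d/2}.$$

With $K=(2L-d\log(1-t))/t$, Markov's inequality gives $\mathbb P(E\cap\{\|S\|_2^2>VK\})\le\delta/2$. Therefore, with probability at least $1-\delta$, the event $E$ occurs and $\|S\|_c\le u\sqrt{VK}=u^2\sigma\sqrt{nK}$. Inserting this into (5) and dividing by $n$ proves (2). ∎

### A.2 Proof of Theorem 2

Since $\tilde\epsilon$ is nondecreasing in $M$, we may take $M=2$. Call the four terms on the right of (2) $B_0,B_1,B_2,B_3$, in order. Comparison with an integral gives

$$B_0\le\frac{\sqrt{\alpha f}}{n}\int_{h-1}^{k_0-1+h}x^{-\xi/2}\,dx=\sqrt{\bar\epsilon}.$$

As $\frac59+\frac29+\frac29=1$, the Cauchy–Schwarz inequality gives

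$$(B_1+B_2+B_3)^2\le\tfrac95B_1^2+\tfrac92B_2^2+\tfrac92B_3^2 .$$

Here $\frac92B_3^2$ is the fourth term of $\tilde\epsilon$. Also, $\frac92B_2^2=81\rho^2f/(2\alpha_kn^2)$ is at most the third term, because $1/\alpha_k\le(hn)^\xi/\alpha$.

It remains to choose $t$ in $B_1$. Set

$$G=\max\{\bar\sigma^2,3\hat\sigma^2Q\},\qquad a=\frac{\bar\sigma^2}G,\qquad b=\frac{3\hat\sigma^2Q}G,\qquad t=0.21a+0.175b\in(0,1).$$

By Cauchy–Schwarz, $\sigma^2\le\frac75\bar\sigma^2+\frac72\hat\sigma^2Q=\frac{20}3Gt$. The function $t+\exp(-(a+b)/4)$ is convex in $(a,b)$. It is at most $1$ at the four corners of $[0,1]^2$, since $\exp(-1/4)<0.78$, and hence on the whole square. Thus $-\log(1-t)\le(a+b)/4$, and

$$\tfrac95B_1^2\le\frac{12u^4G}{\nu^2n}\Big(2L+\frac{d(a+b)}4\Big)=\frac{u^4\big(24GL+3d\bar\sigma^2+9d\hat\sigma^2Q\big)}{\nu^2n}.$$

This is the sum of the first, second and fifth terms of $\tilde\epsilon$. Hence $B_1+B_2+B_3\le\sqrt{\tilde\epsilon}$. ∎

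## B Counterexamples to the printed statement

These examples justify the corrections in Section 4.1 and play no role in the proofs. All three use the Euclidean norm, with $M=2$, $h=2$, $x^*=0$ and $N=0$. In the first two, $R=\infty$ and $F(0,w)=0$, so $\bar\epsilon=0$ and we may let $\bar\sigma\downarrow0$.

**The factor $\rho^2$.** Take $d=1$, $\xi=0$, $x_0=1$ and $F(x,w)=(1-\nu)x$. Without the factor $\rho^2$, the theorem would give $y_k^2\le81f/(2\alpha(k+1)^2)$.

- If $\alpha=1$ and $\nu=1/(k+1)$, then $f=1$ is admissible and $y_k\ge1/e$. The bound fails for large $k$.
- If $\nu=k=1$ and $\alpha\ge1$, then $f=\alpha$ is admissible and $y_1=1-\alpha/2$. The bound fails for large $\alpha$.

In both cases the discrepancy is a factor of order $\rho^2$, so both entries of the maximum defining $\rho$ play a role.

**The factor $\nu^{-2}$.** Take $\xi=0$, $\alpha=1/\nu$, $\|x_0\|_2=1$ and $F(x,w)=(1-\nu)x+\nu wx$, where the $w_i$ are independent Haar orthogonal matrices. Then $x_{i+1}=w_{i+1}x_i$, so $x_1,x_2,\dots$ are independent and uniform on the unit sphere. This distribution is subgaussian with variance proxy $1/d$. We may therefore take $\hat\sigma^2=\nu^2/d$ and $f=\nu$, which gives $Q=2$.

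Without the factor $\nu^{-2}$ in the fifth term, $(k+1)\tilde\epsilon$ would tend to $144\log(2/\delta)/d+18\nu^2$ as $k\to\infty$. By the central limit theorem, however, $(k+1)\|y_k\|_2^2$ converges in law to $\chi_d^2/d$, which concentrates at $1$ as $d$ grows. The bound fails for $\delta=1/2$ when $d$ is large, $\nu$ is small and $k\to\infty$.

**The arguments of $f_\xi$.** This example applies even if Assumption 3 is granted at every horizon. Take $d=1$, $\xi=1/2$, $k=50$, $\delta=1/4$, $x_0=0$ and $F(x,w)=\bar F(x)+w$. Let $\bar F$ be smooth and odd, vanish on $[-\frac12,\frac12]$, and satisfy $\bar F(1)=1-1/\alpha_1$. Then $\nu=1$, $R=1/2$ and $\hat\sigma=0$.

Let the $w_i$ be independent and symmetric. They vanish, except that $|w_1|=1/\alpha_0$ with probability $1/4$ and $|w_{50}|=1/\alpha_{49}$ with probability $1/8$. We may take $\bar\sigma=1/\alpha_{49}$. The iterates satisfy $x_1=\alpha_0w_1$, $x_2=\dots=x_{49}=0$ and $x_{50}=\alpha_{49}w_{50}$.

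The value $f_\xi(1/8,50)=1/\alpha_1$ is admissible through time $51$, so we may take $\rho=1$, and $k_0=46$. The value $f_\xi(1/4,45)=0$ is also admissible, and it makes the printed $\bar\epsilon$ vanish. Moreover, $\tilde\epsilon=O(\alpha^{-2})$ as $\alpha\to\infty$. Yet with probability $5/16>\delta$, exactly one of $w_1,w_{50}$ is nonzero, and then $|y_{50}|=1/51$. The printed bound therefore fails for large $\alpha$.
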